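# Sun Tzu's Boxes with a Target: Every Quantile Is EXP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Byzantine Selection Problem of Constantinescu and Wattenhofer, we open $\ell$ out of $n$ boxes with advertised values. An adversary who knows our strategy, but not our random bits, empties $t$ of the boxes. The worst-case *expected* payoff can be maximized in linear time, and $n$ different selections suffice. We show that these guarantees cannot be extended to the *median* payoff, or to any other interior quantile. For every fixed rational $0<\pi<1$, it is EXP-complete to decide whether a given payoff can be secured with probability at least $\pi$. Here the values are written in binary, and $t$ and $\ell$ are part of the input. Exact optimization therefore takes superpolynomial deterministic time, unconditionally. Optimal strategies may need $2^{n^{\Omega(1)}}$ different selections, and unless PSPACE = EXP they cannot always be sampled by circuits of polynomial size.

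## 1 Introduction

Since the St. Petersburg paradox, it has been understood that people do not judge a gamble by its expectation alone. Roy's *safety first* principle [14] proposes that we fix the amount we need and make the chance of falling short small. Let us apply it to the game show of Constantinescu and Wattenhofer [5].

Four boxes advertise the amounts $8,7,5,4$, and one of them is empty. You may open two, and you need to take home at least $12$. How likely can you be to succeed?

Any strategy opens some box with probability at least $1/2$. If that box is empty, you fail whenever you open it, so $1/2$ is an upper bound. You attain it by tossing a fair coin between $\{8,4\}$ and $\{7,5\}$. Now toss the coin between $\{8,7\}$ and $\{5,4\}$ instead. Every box is still opened with probability $1/2$, so no expected payoff has changed. Yet if the first box is empty, you fail with certainty.

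The algorithm of [5] rests on the fact that only these marginal probabilities matter for the expectation. Its authors point out that a risk-averse user may want a different objective. The puzzle shows that correlations then come into play. We show that choosing them optimally can be as hard as any exponential-time computation.

**The Problem.** We are given positive integers $v_1,\dots,v_n$ and numbers $1\le t,\ell<n$. A *team* is a set $S$ of $\ell$ boxes, an *attack* is a set $B$ of $t$ boxes, and $\mathrm{pay}(S,B)=\sum_{i\in S\setminus B}v_i$. For a confidence level $\pi$ and a distribution $p$ over teams, let
$$\mathrm{value}_\pi(p)=\max\{\theta:\ \mathbb P_{S\sim p}(\mathrm{pay}(S,B)\ge\theta)\ge\pi\text{ for every attack }B\}.$$
We want to maximize this quantity. For $\pi=1/2$, it is the worst-case median.

**Our Contribution.** For $\pi=1$, randomization is useless, and by [5] it is optimal to open the $\ell$ most valuable boxes. We prove that for every fixed rational $0<\pi<1$, the exact problem with binary values is EXP-complete. We also rule out small supports and, unless PSPACE = EXP, small samplers. The boxes, the additive payoff and the adversary are exactly those of [5]. Only the statistic of the payoff changes.

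## 2 Related Work

**Byzantine and Robust Selection.** For sorted values, Constantinescu and Wattenhofer [5] sample an expectation-maximizing team in linear time. They also construct an optimal distribution on at most $n$ teams in quadratic time. Kawase and Sumita [11] study randomized robust optimization under the expectation objective more generally. In a non-adversarial model with independent uniform costs, evaluating a quantile of a given solution is #P-hard [1].

**Games with a Target.** Our objective is the $(u,p)$-maxmin objective of Behnezhad et al. [2], who give approximation algorithms for Colonel Blotto and auditing games. The closest hardness result we know is in [3]. It shows that computing a maximin strategy is EXP-complete for a generalization of Blotto in which the payoff is a general function of the two allocations. Recent PPAD-hardness results for Blotto [4] concern expected payoffs with player-specific values or more than two players.

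**Succinct Zero-Sum Games.** Computing the value of a zero-sum game is EXP-complete when the payoff matrix is given by a circuit [6, 7]. Our game has no circuit to act as referee. Each player picks an arbitrary subset of a given size, one sum is compared with one threshold, and the required winning probability is fixed in advance.

**Borrowed Tools.** We use the interactive proofs of Goldwasser, Kalai and Rothblum [8], the digit encoding for Subset Sum [10], and Weyl's equidistribution theorem [15]. The trades in Section 5 and the relations in Lemma 3 are classical in design theory [9]. So is the phenomenon that balance conditions force large supports [13].

## 3 Preliminaries

**Sets and Sums.** Write $[N]^{(t)}$ for the family of $t$-subsets of $[N]$. The letters $T,U,V$ always denote subsets of $[N]$ of sizes $t-1$, $t$ and $t+1$. For a vector $c$, put $c(I)=\sum_{i\in I}c_i$. For a function $f$ on $[N]^{(t)}$, define
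$$f^\star(I)=\sum_{U\supseteq I}f(U),\qquad f^\circ(I)=\sum_{U\cap I=\emptyset}f(U),$$
and similarly for functions on $[N]^{(t+1)}$. For nonnegative $f$, let $|f|$ be its total mass. A scalar or vector function $f$ on $[N]^{(t)}$ is *balanced* if $f^\star(T)=0$ for all $T$.

**Samplers.** A *sampler* is a Boolean circuit that outputs a team when fed independent coins with specified rational biases. Its size includes the encoding of the biases.

**Interactive Proofs.** We use the following result of [8]. Every language in P has a public-coin interactive proof with perfect completeness and soundness error $1/2$, whose verifier uses polynomial time and logarithmic space. As usual for space-bounded verifiers, messages and coins are read once.

## 4 Results and Technical Overview

**Theorem 1.** *Fix a rational $0<\pi<1$. Given $t,\ell$ and integers $v_1,\dots,v_n,\theta$ in binary, deciding whether some $p$ has $\mathrm{value}_\pi(p)\ge\theta$ is EXP-complete under polynomial-time many-one reductions.*

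**Theorem 2.** *Fix a rational $0<\pi<1$. There is a constant $\epsilon_0>0$ for which the following hold.*

1. *No deterministic algorithm computes $\max_p\mathrm{value}_\pi(p)$ in time $O(2^{I^{\epsilon_0}})$, where $I$ is the binary input length.*
2. *For infinitely many $n$, there is an instance with $n$ boxes in which every optimal distribution uses at least $2^{n^{\epsilon_0}}$ teams.*
3. *If every instance has an optimal distribution with a sampler of size polynomial in $I$, then PSPACE = EXP.*

In our instances, a team reaches the target only if none of its boxes is attacked. There are $N=\Theta(t^2)$ *core* boxes, a set $A$ of *auxiliary* boxes, and many fillers. A useful team either opens $t+1$ core boxes, or opens a set $U$ of $t$ core boxes and all of $A$ except for a subset $X$. The weight of $X$ is limited by an allowance that depends on $U$.

We view the exponentially many sets $U$ as processors. The probability $\pi$ is attainable only if almost no allowance is wasted. Hence $X$ must solve a Subset Sum equation, which lets us control the *signal* that $U$ emits. The attacks $T\cup\{a\}$ with $a\in A$ force the signals of all $U\supset T$ to nearly cancel, which lets neighboring processors communicate.

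There are two obstacles. First, the attacks force every auxiliary box to be used about equally often, including those that merely witness the Subset Sum equation. We add *ballast* that evens out the witnesses but cannot forge a signal. Second, the allowances must differ so that the processors can be told apart, and this perturbs the game. We show that the resulting error is quadratic in the perturbation, whereas wasting allowance has a linear cost.

Section 5 encodes computations by signals, Section 6 encodes signals by weights, and Section 7 builds the boxes. Throughout, fix $\pi$, a language $L\in\mathrm{EXP}$ and an input $\omega$. Implicit constants may depend on $\pi$ and $L$, and $t$ is sufficiently large.

## 5 From Computations to Signals

The adversary tests sums over sets that *avoid* $T$, while our processors use sums over sets that *contain* $T$. We first relate the two.

**Lemma 3.** *Let $N\ge2t$ and $f:[N]^{(t)}\to\mathbb R$. If $f$ is balanced, then $f^\circ(T)=0$ for all $T$. For every $f$, we have $\max_T|f^\star(T)|\le4^N\max_T|f^\circ(T)|$.*

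*Proof.* For $|I|\le t-1$, double counting gives
$$\sum_{T\supseteq I}f^\star(T)=(t-|I|)f^\star(I),\qquad \sum_{T\supseteq I}f^\circ(T)=\binom{N-t-|I|}{t-1-|I|}f^\circ(I).$$
By inclusion–exclusion, $f^\circ(T)=\sum_{I\subseteq T}(-1)^{|I|}f^\star(I)$, and the same holds with $\star$ and $\circ$ exchanged. Both claims follow. ∎

A *walk* on $\{0,1\}^t$ is given by a start vertex $u_0$ and a circuit that labels each vertex as *accepting*, *rejecting*, *choice* or *coin*. The walk stops at the first two kinds. For the other two, the circuit names two neighbors in the cube, possibly equal. A controller or a fair coin, respectively, picks the next vertex among them. The start is a coin vertex.

The following consequence of [8] is proved in the appendix.

**Lemma 4.** *There is a polynomial $t_0$ such that for every $t\ge t_0(|\omega|)$ we can construct, in time $\mathrm{poly}(t)$, a walk with these properties.*

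1. *If $\omega\in L$, then under some controller the walk never rejects, never returns to $u_0$, and takes at most $3t$ steps in expectation.*
2. *If $\omega\notin L$, then under every controller it rejects with probability at least $2^{-t}$.*

From now on, let $t\ge t_0(|\omega|)$, $N\ge3t$, $H=8N$ and $k=2t+1$.

**Lemma 5.** *In time $\mathrm{poly}(N)$ we can construct a set $T_0$ and a circuit deciding membership in nonempty sets $\Sigma_U\subseteq\{-H,\dots,H\}^k$, such that the following hold.*

1. *If $\omega\in L$, then for every $g:[N]^{(t)}\to[1,4]$ there is a balanced $e$ with $e(U)\in g(U)\operatorname{conv}\Sigma_U$ for all $U$.*
2. *If $\omega\notin L$, $g\ge0$, and $e(U)\in g(U)\operatorname{conv}\Sigma_U$ for all $U$, then $g^\star(T_0)\le2^{O(N)}\max_T\|e^\star(T)\|_\infty$.*

*Proof.* Regard $2t$ elements of $[N]$ as the literals of $t$ variables, so that each cube vertex is a $t$-set. Let $u[j]$ be the vertex obtained from $u$ by making literal $j$ true. Obtain $T_0$ from $u_0$ by deleting one literal $j_0$.

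Write $\mathbf 1_j$ for a unit vector. The *exits* of a vertex with successors $u[j],u[j']$ are $\mathbf 1_j$ and $\mathbf 1_{j'}$ at a choice vertex, and $(\mathbf 1_j+\mathbf 1_{j'})/2$ at a coin vertex. An accepting vertex has the single exit $0$, and a rejecting vertex has none.

A signal $\sigma\in\Sigma_U$ has one coordinate per literal and an extra coordinate $0$. We require $\sigma_0=1$ if $U\supset T_0$ and $U\ne u_0$, and otherwise leave $\sigma_0$ free. Independently, the literal part of $\sigma$ must obey these rules.

- At $u_0$, it is twice the exit of $u_0$.
- At any other vertex $u$, it is either $0$ or $H(\xi-\mathbf 1_i)$, for an exit $\xi$ and a literal $i\in u$.
- At a set $U$ that is not a vertex, it vanishes on every literal $j$ with $j,\bar j\notin U$.

*Part 1.* Given $T$ and distinct $j,j'\notin T$, choose a partner $i'$ for each $i\in T$ so that the pairs $\{i,i'\}$ and $\{j,j'\}$ are disjoint. The *trade* $(T,j,j')$ is the function supported on the sets that contain one element of each pair, with value $(-1)^{\text{number of primed elements}}$. It is balanced, because a $(t-1)$-set lies in either none of these sets or two of opposite sign.

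In coordinate $0$, sum the trades $(T_0,j,j_0)$ over $j\notin u_0$, with coefficients $g(T_0\cup\{j\})$. The result equals $g(U)$ at every $U\supset T_0$ other than $u_0$, and its absolute value is at most $4N\le H$ everywhere.

For the other coordinates, use the controller of Lemma 4. For each step $u\to u[j]$, add to coordinate $j$ the trade $(u\setminus\{\bar j\},\bar j,j)$, taking non-literals as the partners. Its coefficient is $2g(u_0)$ times the expected number of times the step is taken. These coefficients sum to at most $24t\le H$. Every set in the support of this trade contains $j$ or $\bar j$, so the third rule holds.

Among vertices, the trade is $+1$ at $u$, $-1$ at $u[j]$, and zero elsewhere. Thus the first rule holds. At a visited vertex $u\ne u_0$, the literal part of $e(u)$ is $2g(u_0)\sum_{i\in u}n_i(\bar\xi-\mathbf 1_i)$. Here $n_i$ is the expected number of arrivals that make $i$ true, and $\bar\xi$ is the average exit. The coefficients sum to at most $H$, so $e(u)\in g(u)\operatorname{conv}\Sigma_u$. At unvisited vertices the literal part is zero.

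*Part 2.* Let $\eta=\max_T\|e^\star(T)\|_\infty$, and let $\phi(u)$ be the least probability of rejection from $u$. Every exit $\xi$ of $u$ satisfies $\sum_j\xi_j\phi(u[j])\ge\phi(u)$, and $u[i]=u$ for $i\in u$. Summing over vertices $u$ and literals $j$ gives
$$2g(u_0)\phi(u_0)\le\sum_u\sum_j\phi(u[j])\,e_j(u)=\sum_u\phi(u)\sum_{j\in u}\big(e_j(u)+e_j(u[\bar j])\big).$$
By the third rule, the last bracket equals $e_j^\star(u\setminus\{j\})$. Hence the right side is at most $t2^t\eta$, and $g(u_0)\le t4^t\eta$. Finally, $\eta\ge e_0^\star(T_0)\ge g^\star(T_0)-(H+1)g(u_0)$. ∎

## 6 From Signals to Weights

We first replace the circuit by one linear equation. This step is standard, and its proof is in the appendix. The variables are indexed by *signal types* $s^+,s^-$, one pair per coordinate $s$, and by *witness types*.

**Lemma 6.** *In time $\mathrm{poly}(N)$ we can compute positive integers $\alpha_j$, nonnegative multiples $c_1,\dots,c_N$ of $N$, and an integer $\beta>C:=c([N])>0$, such that the following holds for every $U$. Each nonnegative integer solution of*
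$$\textstyle\sum_j\alpha_jx_j=\beta-c(U)$$
*has $x_{s^\pm}=H\pm\sigma_s$ for some $\sigma\in\Sigma_U$. Conversely, each $\sigma\in\Sigma_U$ arises from a solution whose witness entries are $0$ or $1$.*

For a nonnegative function $m(U,X)$, write $m(U)=\sum_Xm(U,X)$ and $m_a(U)=\sum_{X\ni a}m(U,X)$.

**Lemma 7.** *Let $\lambda\in[1/25,1/8]$ be rational, and let $\Lambda=2^D$ exceed $\beta$, all $\alpha_j$, and the denominator of $\lambda$. In time $\mathrm{poly}(N,D)$ we can construct an integer $\tau>C$ and a set $A$ with weights $y_a\ge1$, all multiples of $1/Q$ where $Q=|A|+1$. The total weight $Y$ is at least $2^D$, and the numbers*
$$\lambda_U=(\tau-c(U))/Y$$
*have mean $\lambda$. Calling $X\subseteq A$* exact *for $U$ when $y(X)=\tau-c(U)$, the following hold.*

1. *If $\omega\in L$, then for every $g:[N]^{(t)}\to[1,2]$ there are random sets $X_U$, exact for $U$, such that $U\mapsto g(U)\big(\mathbb P(a\in X_U)-\lambda_U\big)$ is balanced for every $a\in A$.*
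2. *If $\omega\notin L$ and $m\ge0$ is supported on exact pairs $(U,X)$, then*
$$m^\star(T_0)\le2^{O(N)}|A|^2\max_{T,a,a'}|m_a^\star(T)-m_{a'}^\star(T)|.$$

*Proof.* Give signal and witness types the nominal weights $\alpha_j$. Add *ballast* types of weights $\Lambda$ and $\Lambda+2^i$ for $0\le i<D$, and a *gate* type of nominal weight $\Gamma$, chosen below. Call the witness and ballast types *free*, and let $F$ be their number. Put
$$P=6(FD+kH),\qquad R=\lfloor1/(2\lambda)\rfloor\ge4,\qquad \rho=R\lambda\in[3/8,1/2],\qquad \bar\beta=\beta-tC/N\in\mathbb Z.$$

A *batch* consists of one gate, $H$ boxes of each signal type, and $P$ boxes of each free type. Let $Y_1$ be its nominal weight without the gate. By replacing at most $D$ boxes of weight $\Lambda$ with other ballast, we can raise $Y_1$ by any integer in $[0,\Lambda)$. We do this so that the denominator of $\rho/(1-\rho)$ divides $Y_1-\bar\beta$. Let $r$ be the resulting vector of multiplicities, so $r_j\ge P-D$ for free types. Define the integers
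$$\Gamma=\frac{\rho}{1-\rho}(Y_1-\bar\beta)-\bar\beta,\qquad\tau=\Gamma+\beta.$$
Since $Y_1\ge P\Lambda$, we have $\Gamma\ge2\Lambda$.

The set $A$ consists of $R$ batches. To get the actual weights $y_a$, add $1/Q$ to each signal box and subtract $2Hk/Q$ from each gate. This preserves the weight of a batch, so $Y=R(\Gamma+Y_1)$. By construction $\Gamma+\bar\beta=\rho(\Gamma+Y_1)$, so the mean of $\lambda_U$ is $\lambda$. Moreover, $\rho_U:=R\lambda_U$ is within $1/P$ of $\rho$, and therefore lies in $[1/3,2/3]$.

*Part 2.* Two gates weigh more than $\tau$, so an exact set has at most one. Its weight is an integer, so it contains no signal boxes if it has no gate, and exactly $2Hk$ if it has one. In the second case, the boxes other than the gate have nominal weight $\beta-c(U)<\Lambda$. They include no ballast, and so they solve the equation of Lemma 6.

Consequently, Lemma 5(2) applies to
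$$g=\sum_{a\text{ a gate}}m_a,\qquad e_s=\frac12\sum_{a\text{ of type }s^+}m_a-\frac12\sum_{a\text{ of type }s^-}m_a.$$
If $\eta$ is the maximum in the statement, we obtain $g^\star(T_0)\le2^{O(N)}|A|\eta$. Exact sets are nonempty, so $m^\star(T_0)\le\sum_am_a^\star(T_0)\le|A|(g^\star(T_0)+\eta)$.

*Part 1.* Apply Lemma 5(1) to $3g(U)\rho_U\in[1,4]$. It gives points $\bar\sigma(U)\in\operatorname{conv}\Sigma_U$ such that $g(U)\rho_U\bar\sigma(U)$ is balanced. We will construct a random exact set whose expected vector of type counts is
$$\bar x=\rho_Ur+\rho_U\sum_s\bar\sigma_s(U)\Big(\mathbf 1_{s^+}-\mathbf 1_{s^-}-\frac{\alpha_{s^+}-\alpha_{s^-}}{\Lambda}\mathbf 1_\Lambda\Big),\tag{1}$$
where ballast types are named by their weights. This suffices. If boxes are chosen uniformly within each type, a box of type $j$ is included with probability $\bar x_j/(Rr_j)$. That is $\lambda_U$ plus a fixed linear function of $\rho_U\bar\sigma(U)$.

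With probability $\rho_U$, take one gate and the solution of Lemma 6 for a random signal of mean $\bar\sigma(U)$. This set is exact, and it accounts for the gate and signal entries of (1).

With the remaining probability, we must realize some mean vector $z$ supported on the free types. Since $\bar x$ has weight $\tau-c(U)$, so does $z$. The correction to type $\Lambda$ in (1) is at most $kH$ in absolute value, and each witness type has been used at most once. Hence, for every free type $j$,
$$FD\le\frac{r_j-1}{3}-kH\le z_j\le2r_j+3kH\le Rr_j-FD.\tag{2}$$

Put $o_i=\mathbf 1_{\Lambda+2^i}-\mathbf 1_\Lambda$ for $i<D$, and $o_D=\mathbf 1_\Lambda$. Then $o_i$ has weight $2^i$. Consider the vectors $2o_i-o_{i+1}$ for $i<D$ and, for each witness type $j$, the vector $\mathbf 1_j-\sum_io_i$, where $i$ ranges over the nonzero binary digits of $\alpha_j$. These are $F-1$ independent integer vectors of weight zero, with entries at most $D$ in absolute value.

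Thus $z$ equals $(\tau-c(U))o_0$ plus a real combination of these vectors. Round each coefficient randomly to an adjacent integer, preserving its mean. The result is an integer vector of weight $\tau-c(U)$ with mean $z$. It is within $FD$ of $z$ in each entry, so by (2) it is the count vector of a subset of $A$. ∎

## 7 From Weights to Boxes

### 7.1 The Instance

We choose $t$ and $N$ so that the critical winning probability is exactly $\pi$. Put $b=N-2t$ and
$$h_t=\frac{\binom{N-t}{t}}{\binom Nt},\qquad h_{t+1}=\frac{\binom{N-t}{t+1}}{\binom N{t+1}},\qquad h'=\frac{\binom{N-t+1}{t}}{\binom Nt}.$$
These are the probabilities that a random $t$-set avoids a fixed set of size $t$, $t+1$ and $t-1$, respectively. Define $\mu,\gamma,\lambda$ in turn by
$$\mu h_t+(1-\mu)h_{t+1}=\pi,\qquad h'\gamma\mu=(t+1)\pi,\qquad\gamma=b+1-b\lambda.\tag{3}$$

**Lemma 8.** *For every sufficiently large $t_1$, we can find in time $\mathrm{poly}(t_1)$ integers $t\in[t_1,2t_1]$ and $N=\Theta(t^2)$ such that $1.05\le\mu N/t\le1.1$ and $1/25\le\lambda\le1/8$. Moreover, $h_t,h_{t+1},h'=\pi+o(1)$.*

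The proof is a calculation, given in the appendix. Fix such $t\ge t_0(|\omega|)$ and $N$, and note that $7b/8\le\gamma\le b$. Apply Lemma 7 with $D=\mathrm{poly}(N)$ so large that
$$18(2^N+Q)C^2/Y\le\eta:=2^{-N^2}.\tag{4}$$
This is possible because $Y\ge2^D$ and $Q\le\mathrm{poly}(N,D)$, while $C\le2^{\mathrm{poly}(N)}$ does not depend on $D$.

The boxes are the core $[N]$, the auxiliary set $A$, and $t^3|A|$ fillers. Let $K=Y+C+\tau$. Core box $i$ has *surplus* $K-c_i$, auxiliary box $a$ has surplus $y_a$, and fillers have surplus $0$. Each box has value $M$ plus its surplus, where $M$ is the least integer exceeding the total surplus. Set
$$\ell=t+|A|,\qquad\theta=\ell M+tK+Y-\tau.$$
Multiplying the values and $\theta$ by $Q$ makes them integers. The construction takes polynomial time.

Call a team *heavy* if its total value is at least $\theta$, and say that it *beats* an attack if its payoff is at least $\theta$. A team with an attacked box earns less than $\ell M<\theta$. So a team beats $B$ exactly when it is heavy and disjoint from $B$. By the choice of $K$:

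- a team with fewer than $t$ core boxes is never heavy;
- a team with more than $t$ core boxes is always heavy;
- a team $S$ with core part $U$ is heavy exactly when $y(A\setminus S)\le\tau-c(U)$.

We record three identities. Let $\delta_i=\frac{b}{\gamma Y}(C/N-c_i)$ and $\varepsilon=\sum_i|\delta_i|$. Then $\delta([N])=0$, $\varepsilon\le3C/Y\le N^{-2}$, and
$$b+1-b\lambda_U=\gamma(1-\delta(U)).\tag{5}$$
For a fixed $I$ and a uniformly random $r$-subset $J$ of $[N]$,
$$\mathbb E[\delta(J)\mid J\cap I=\emptyset]=-\frac{r}{N-|I|}\,\delta(I).\tag{6}$$
Finally, let $m$ and $d$ be functions on $[N]^{(t)}$ and $[N]^{(t+1)}$. Summing over the $b+t+1$ attacks $B$ with $T\subset B\subseteq[N]$ gives
$$\sum_{B\supset T}\big(m^\circ(B)+d^\circ(B)\big)=(b+1)m^\circ(T)+b\,d^\circ(T).\tag{7}$$

### 7.2 Reaching the Target

**Lemma 9.** *If $\omega\in L$, then some $p$ has $\mathrm{value}_\pi(p)\ge\theta$.*

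*Proof.* Define
$$m(U)=\frac{\mu(1+\delta(U))}{\binom Nt},\qquad d(V)=\frac{(1-\mu)(1-\kappa\delta(V))}{\binom N{t+1}},\qquad\kappa=\frac{t\mu h_t}{(t+1)(1-\mu)h_{t+1}}<1.$$
These masses are positive, and $|m|+|d|=1$. Obtain the sets $X_U$ from Lemma 7(1), with $g$ proportional to $m$.

With probability $m(U)$, open $U\cup(A\setminus X_U)$. With probability $d(V)$, open $V$. In both cases, complete the team with at most $|A|$ uniformly random fillers. All these teams are heavy. Conditional on the rest of the team, the fillers avoid a given attack with probability at least $1-t^{-2}$. There are four kinds of attacks.

*An attack $B$ inside the core* is beaten with probability $m^\circ(B)+d^\circ(B)$. By (6) and the choice of $\kappa$, the terms in $\delta(B)$ cancel. By (3), the probability is $\pi$.

*An attack $T\cup\{a\}$ with $a\in A$* is beaten with probability
$$W=\sum_{U\cap T=\emptyset}m(U)\,\mathbb P(a\in X_U)+d^\circ(T).$$
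By Lemma 3, we may replace $\mathbb P(a\in X_U)$ by $\lambda_U$. Now (7), (5) and $(1-\delta(U))(1+\delta(U))\le1$ give
$$bW=(b+t+1)\pi-\gamma\sum_{U\cap T=\emptyset}(1-\delta(U))m(U)\ge(b+t+1)\pi-h'\gamma\mu=b\pi.$$

*An attack on $T$ and one filler* is beaten with probability at least $(1-t^{-2})(m^\circ(T)+d^\circ(T))$. By (7), this is at least $(1-t^{-2})(1+t/N)\pi\ge\pi$.

*An attack with at most $t-2$ core boxes* is beaten by the teams built from the sets $V$ with probability at least
$$(1-t^{-2})(1-\varepsilon)(1-\mu)\frac{\binom{N-t+2}{t+1}}{\binom N{t+1}}\ge\Big(1-\frac{1.1t}{N}-O(t^{-2})\Big)\Big(1+\frac{2t}{N}\Big)h_{t+1}.$$
Since $t/N=\Theta(1/t)$, this exceeds $\pi=(1+\mu t/b)h_{t+1}=(1+O(t^{-2}))h_{t+1}$. ∎

### 7.3 The Structure of Successful Distributions

The next lemma holds whether or not $\omega\in L$.

**Lemma 10.** *Suppose $\mathrm{value}_\pi(p)\ge\theta$. For an exact pair $(U,X)$, let $\tilde m(U,X)$ be the probability that $S\cap[N]=U$ and $A\setminus S=X$, and let $\tilde m$ vanish on other pairs. Then for all $T$ and all $a,a'\in A$,*
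$$\tilde m^\star(T)\ge4^{-N},\qquad|\tilde m_a^\star(T)-\tilde m_{a'}^\star(T)|\le4^N\eta.$$

*Proof.* Define $m$ like $\tilde m$, but on all pairs with $y(X)\le\tau-c(U)$. Let $d(V)$ be the probability that the team has more than $t$ core boxes and the first $t+1$ of them form $V$. This accounts for all heavy teams, and $|m|+|d|\le1$. Therefore the following slacks, for $B\subseteq[N]$ and $a\in A$, are nonnegative:
$$s_B=m^\circ(B)+d^\circ(B)-\pi,\qquad s_{T,a}=m_a^\circ(T)+d^\circ(T)-\pi.$$
Put $s'_T=\sum_a(y_a/Y)s_{T,a}$, and define the *waste*
$$w(U)=\sum_Xm(U,X)\big(\lambda_U-y(X)/Y\big)\ge0.$$
Let $\bar s$ and $\bar s'$ be the means of $s_B$ and $s'_T$, and let $\zeta=\bar s+\bar s'+|w|$. We claim that $\zeta\le2\varepsilon^2$.

Set $q(U)=\gamma(1-\delta(U))m(U)+b\,w(U)$. Since $\sum_a(y_a/Y)m_a(U)=\lambda_Um(U)-w(U)$, equations (5) and (7) give
$$q^\circ(T)=(t+1)\pi+\sum_{B\supset T}s_B-b\,s'_T.\tag{8}$$
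Write $\langle\delta,f\rangle=\sum_U\delta(U)f(U)$. Averaging (8) over $T$ and using (3), we get
$$h'\gamma\langle\delta,m\rangle=h'\gamma(|m|-\mu)-(b+t+1)\bar s+b\bar s'+h'b|w|.\tag{9}$$
Also,
$$\bar s=h_t|m|+h_{t+1}|d|-\pi\le(h_t-h_{t+1})(|m|-\mu)=\frac{t\,h_t}{N-t}(|m|-\mu).$$
Since $h'\ge h_t$, $\gamma=\Theta(N)$ and $N/t\to\infty$, this implies $h'\gamma(|m|-\mu)\ge2N\bar s$. Substituting into (9) and using $\gamma\le b$ gives
$$\zeta\le\langle\delta,m\rangle.$$

Next, multiply (8) by $\delta(T)$ and average over $T$. The constant term vanishes, and (6) yields
$$h'\frac{t-1}{N-t}|\langle\delta,q\rangle|\le\varepsilon N\zeta.$$
By the definition of $q$, we have $\gamma\langle\delta,m\rangle\le\langle\delta,q\rangle+\gamma\varepsilon^2+b\varepsilon|w|$. Therefore $\zeta\le\varepsilon^2+O(N\varepsilon)\zeta$. Since $\varepsilon\le N^{-2}$, the claim follows.

By (4), we now have $(2^N+Q)Y\zeta\le\eta$. Every slack is at most $2^NY\zeta$, because $y_a\ge1$. An inexact set falls short of its allowance by at least $1/Q$, so $|m|-|\tilde m|\le QY\zeta$. Hence, for every $a$,
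$$-QY\zeta\le\tilde m_a^\circ(T)+d^\circ(T)-\pi\le2^NY\zeta.$$
Thus $|\tilde m_a^\circ(T)-\tilde m_{a'}^\circ(T)|\le\eta$, and Lemma 3 gives the second assertion.

For the first, put $\tilde q(U)=\gamma(1-\delta(U))\tilde m(U)$. The same bounds and (8) give $|\tilde q^\circ(T)-(t+1)\pi|=O(N\eta)$. The constant function $q_0=\gamma\mu/\binom Nt$ satisfies $q_0^\circ(T)=(t+1)\pi$. Applying Lemma 3 to $\tilde q-q_0$, we obtain
$$\tilde m^\star(T)\ge\frac{\tilde q^\star(T)}{2\gamma}\ge\mu2^{-N-1}-O(4^N\eta)\ge4^{-N}.\qquad∎$$

*Proof of Theorem 1.* The problem is a linear program with one variable per team and one constraint per attack. It is therefore in EXP [12].

If $\omega\in L$, our instance is a yes-instance by Lemma 9. Suppose that $\omega\notin L$ and some $p$ has $\mathrm{value}_\pi(p)\ge\theta$. Lemma 10 and Lemma 7(2) give
$$4^{-N}\le\tilde m^\star(T_0)\le2^{O(N)}|A|^2\,2^{-N^2}.$$
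Since $|A|\le\mathrm{poly}(N)$, this is false for large $N$. ∎

*Proof of Theorem 2.* For part 1, apply the reduction to a language in $\mathrm{EXP}\setminus\mathrm{DTIME}(2^{|\omega|})$, which exists by the time hierarchy theorem.

For part 2, let $L$ contain all strings. By Lemma 9, every optimal $p$ satisfies the hypothesis of Lemma 10. So every $T$ lies in some $U$ with $\tilde m(U)>0$. This requires at least $\binom N{t-1}/t\ge2^t$ teams, and $n\le\mathrm{poly}(t)$.

For part 3, in polynomial space we can enumerate all samplers of the assumed size, all attacks and all coin outcomes, and compute each winning probability exactly. This would decide the problem of Theorem 1. ∎

## 8 Conclusion and Future Work

In Byzantine selection, the worst-case mean and the guaranteed payoff can be maximized in linear time. Exact optimization at any fixed rational confidence level strictly between $0$ and $1$ is EXP-complete.

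Our reduction needs exponentially large values and a growing $t$, and it does not rule out approximating the target. It would be interesting to settle the exact problem for polynomially bounded values. Concave objectives, such as the expectation of $\min\{\mathrm{pay},\theta\}$, are another natural next step, since for them a near miss costs little and our argument does not apply.

## A Omitted Proofs

*Proof of Lemma 4.* Pad $L$ exponentially to a language in P, and take the verifier of [8]. On the padded input, its configurations have polynomially many bits in $|\omega|$, and each transition is computable in polynomial time. With a clock, it halts within $2^r$ transitions, where $r=\mathrm{poly}(|\omega|)$. We may assume that each transition reads one bit, from either the prover or a coin. Since the coins are public, provers correspond to controllers.

Before starting the verifier, toss up to $r$ coins and accept at the first head. The expected number of transitions becomes at most $2+2^{-r}2^r=3$, and the initial configuration is never revisited. If $\omega\in L$, some controller is never rejected. Otherwise, every controller is rejected with probability at least $2^{-r-1}$.

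Let the resulting configurations have $s$ bits. To change one bit at a time, add an $s$-bit buffer, two flags and a phase bit. When the flags and phase bit are clear, the walk stops if the configuration is halting. Otherwise, the coin or controller sets the flag corresponding to the bit read. The walk then deterministically:

1. makes the buffer equal to the next configuration, always flipping the first differing bit;
2. sets the phase bit;
3. copies the buffer to the configuration in the same way;
4. clears the flag, and then the phase bit.

Each of these moves is determined by the current vertex, and we treat it as a coin vertex with equal successors. Vertices with both flags set reject. One transition takes at most $2s+4$ steps. Any $t\ge\max\{2s+4,r+1,|\omega|\}$ works, with the additional coordinates unused. ∎

*Proof of Lemma 6.* Write the circuit for $\sigma\in\Sigma_U$ with NAND gates. Its inputs are the indicator vector of $U$ and the binary digits of the numbers $H+\sigma_s$. For every wire $w$, and for one extra bit $w$ per gate, introduce witness variables with $x_w+x_{\bar w}=1$. Add these equations:

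- $x_{\bar w}=1-[i\in U]$, for the input wire $w$ of element $i$;
- $x_{s^+}+x_{s^-}=2H$ and $x_{s^-}+\sum_i2^ix_{w(s,i)}=2H$, where $w(s,i)$ carries digit $i$ of $H+\sigma_s$;
- $x_{w_1}+x_{w_2}+2x_w+x_{w'}=3$, for a gate with inputs $w_1,w_2$, output $w$ and extra bit $w'$;
- $x_w=1$, for the output wire.

The nonnegative integer solutions are exactly the accepting evaluations. All have the same sum of variables, say $G$. Add this as a last equation.

Combine the equations as digits, with the last one most significant. Use a base exceeding every right-hand side and $G$ times every coefficient. In any nonnegative integer solution of the combined equation, the variables sum to at most $G$. Hence there are no carries, and every original equation holds. The right side has the form $\beta-c(U)$ with $\beta>c([N])>0$. Finally, multiply the equation by $N$. ∎

*Proof of Lemma 8.* Let $\chi=\ln(1/\pi)$, which is irrational because $\pi\ne1$ is rational. Consider $N$ such that $x:=N-t=t(t+1)/\chi+z$, with $z$ bounded. Telescoping gives
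$$\ln\frac1{h_{t+1}}=\sum_{i=0}^{t}\sum_{j=0}^{t-1}\ln\frac{N-i-j}{N-i-j-1}=\sum_{i,j}\frac1{N-i-j-\frac12}+O(t^{-4}).$$
The $t(t+1)$ denominators have mean $x$ and variance $t^2/6+O(t)$, and they lie within $t$ of $x$. Expanding around $x$,
$$\ln\frac1{h_{t+1}}=\frac{t(t+1)}x+\frac{t^4}{6x^3}+O(t^{-3})=\chi+\frac\chi x\Big(\frac\chi6-z\Big)+O(t^{-3}).$$
Since $h_t/h_{t+1}=1+t/b$, equation (3) gives $\pi/h_{t+1}=1+\mu t/b$. Also $\chi/x=(1+o(1))t^2/N^2$. Therefore
$$\mu N/t=\chi/6-z+o(1).$$

By Weyl's theorem [15], the values of a nonconstant polynomial with irrational leading coefficient are equidistributed modulo $1$. Apply this to $t(t+1)/\chi$. For every large $t_1$, some $t\in[t_1,2t_1]$ admits an integer $N$ with $\chi/6-z\in[1.06,1.09]$, and hence $\mu N/t\in[1.05,1.1]$.

We find a pair satisfying the last condition by exhaustive search in exact arithmetic, with $N/t^2$ between two fixed positive constants on either side of $1/\chi$. For any such pair, $\pi/h_{t+1}=1+o(1)$, and $h_t$ and $h'$ are both $(1+O(1/t))h_{t+1}$. By (3), $\gamma=(1+o(1))t/\mu$. Thus $\lambda=1-t/(\mu N)+o(1)$, which lies in $[1/25,1/8]$. ∎
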